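# Speeding Up and Slowing Down Is Universal under Motion Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the active perception strategy of Al-Abri and Zhang, each agent computes a heading from the relative positions of its neighbors, and its own field measurement sets its velocity in that frame. We determine what such a swarm can do if only the heading rule and the overall gain are changed. We consider three or more planar agents on a fixed connected graph of bounded degree, with exact relative position sensing, a nonvanishing speed, and Brownian motion noise of known positive intensity.

Take any bounded Lipschitz law that pools measurements over a fixed number of hops and uses no labels or global frame. We prove that, at a large enough gain, one heading rule reproduces its trajectories to any accuracy over a given finite horizon. The rule has no memory, clock or compass, and it never sees a measurement. The expected error per agent is uniform in the swarm size, the graph, the initial configuration with bounded edge lengths, and the field within given $C^2$ bounds.

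For a fixed swarm size, we also match stationary behavior in a confining arena. With small noise and a prepared initial shape, the swarm can execute any finite program with memory. Noise is essential: without it, emulation by Lipschitz memoryless laws fails whenever some agent's degree is at most half the swarm size.

## I. Introduction

A robot swarm that looks for the source of a scalar field, or follows one of its level curves, has to combine measurements taken at different places. The usual solution transmits them and estimates a gradient or an ascending direction [2]–[4]. Fish schools manage without messages: individuals adjust their speed to the local light level, and the group turns toward darkness [5]. This observation led to the Speeding-Up and Slowing-Down (SUSD) strategy [6].

Al-Abri and Zhang [1] organized SUSD into two layers. A perception layer extracts a body frame from relative positions by Principal Component Analysis (PCA). A control layer moves each agent in that frame according to its own measurement. They observed that measurements spread through the swarm by way of its changing shape, and they proposed applying the framework to further tasks. This leaves a basic question open. Which tasks can it perform, and which ones need communication?

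In this paper we show that, in the presence of motion noise and with no limit on the gain, the framework can imitate communicating swarms in general. We keep the control layer of [1] and replace PCA by another function of the same relative positions.

Signaling by motion is an established idea. Dieudonné et al. [7] encode messages in the movements of robots with memory. Losey et al. [8] match a centralized team using speaker and listener roles and observed actions. Di Luna et al. [9] store registers in the geometry of memoryless robots that act in discrete cycles with exact arithmetic. In continuous time, time-periodic inputs generate Lie brackets for extremum seeking [10] and formation control [12]. The closest work is that of Michalowsky, Gharesifard and Ebenbauer [11], who use brackets along paths of a graph to approximate non-distributed dynamics. Their agents have individual laws, share a time variable, and read their neighbors' states.

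We borrow from [11] the idea of passing information along paths by brackets, and from [9] the idea of using shape as memory. Our oscillations are in space rather than time, and they are rectified by noise, as in a Brownian ratchet [13]. Ratchets were recently shown to simulate many-body active dynamics [14]. Our averaging step is the corrector method of homogenization [15].

The main difficulty is how little an agent is allowed. It cannot choose its speed, use its measurement in choosing its frame, tell the time, or take an assigned role. An agent with one neighbor observes a single distance. We show that the quantities to which an agent can effectively respond nevertheless form an algebra, and that this algebra separates generic configurations.

The first and main contribution is the emulation theorem, which is uniform in the swarm size (Theorem 1). The second extends it to stationary behavior in an arena (Theorem 2). The third extends it to finite programs with memory, for small noise and a prepared initial shape (Theorem 3). The fourth is a topological obstruction for noise-free Lipschitz laws (Theorem 4). We also show that, on a complete graph with a common initial estimate, PCA perception at a finite rate has no bounded noise-free trajectory, apart from a degenerate case (Proposition 1).

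These are results about what is possible. The gains in the construction are very large and are not estimated, and the heading rule needs finely resolved distances.

Section II formulates the problem and Section III describes the strategy. Section IV derives the information dynamics, which Section V uses for the main theorems. Section VI returns to source seeking and level curve tracking, Section VII concludes, and Section VIII contains the deferred proofs.

## II. Problem Formulation

### A. Preliminaries

We identify the plane with $\mathbb C$ and write $J=\sqrt{-1}$, $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ and $a\wedge b=\operatorname{Im}(\bar ab)$. Agent $i$ has position $r_i$ and neighbor set $\mathcal N_i$. Put $\ell_{ij}=|r_j-r_i|$ and $e_{ij}=(r_j-r_i)/\ell_{ij}$.

**Assumption 1.** The graph is fixed, undirected and connected. It has $M\ge3$ vertices and degrees at most $\Delta$.

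An agent of degree one is a *leaf*. The others are *interior*. The neighbor of a leaf is interior.

**Assumption 2.** Agent $i$ senses its *view*, the unordered list $v_i=(r_j-r_i)_{j\in\mathcal N_i}$. As in [1], the agents share a sense of rotation but no reference direction.

**Assumption 3.** The field $z$ is $C^2$ and takes values in a compact interval $I$ of positive length. Its gradient and Hessian are bounded by $L>0$. Agent $i$ measures $z_i=z(r_i)$.

The agents move according to

$$dr_i=(u_i+w(r_i))\,dt+\sigma\,d\xi_i, \tag{1}$$

where the $\xi_i$ are independent planar Brownian motions. The ambient drift $w$ is fixed, bounded and Lipschitz, and may be zero. Unless stated otherwise, $\sigma>0$. Equation (1) then has a unique strong solution for every bounded Borel feedback [17].

The control layer is that of [1], with an overall gain $K$ and body frame $(q_i,n_i=Jq_i)$:

$$u_i=K\big[k_1(z_i-z^d)n_i+k_2q_i\big]=K\,g(z_i)\,q_i,\qquad g(z)=k_2+Jk_1(z-z^d). \tag{2}$$

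**Assumption 4.** $k_1\ne0$, and $g$ does not vanish on $I$.

This holds if $k_1k_2\neq0$. It also covers pure speed modulation, where $k_2=0$, provided $z^d\notin I$.

A *perception rule* sets $q_i=Q(v_i)$, where $Q$ is a single Borel function that commutes with rotations. We require $Q$ to be smooth and of unit length wherever $\sum_j(r_j-r_i)\ne0$, and zero on the remaining null set.

The *$h$-hop data* of agent $i$ consist of:

- the subgraph, rooted at $i$, of all edges incident to agents within $h$ hops of $i$;
- the positions of the vertices of this subgraph;
- the measurements of the agents within $h$ hops.

An *$h$-hop law* assigns a velocity $F_i$ to these data. It must be invariant under relabeling and translation and must commute with rotations. For $h\ge M-1$, this includes every centralized feedback with these symmetries. We write $r^F$ for the solution of (1) with $u=F$. Solutions that are compared use the same initial configuration and the same noise.

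### B. Problem Statement

**Problem 1.** Given a bounded Lipschitz $h$-hop law $F$, find $K$ and a perception rule such that the swarm (1)–(2) follows $r^F$.

**Problem 2.** Decide whether this extends to long-time behavior, to controllers with memory, and to $\sigma=0$.

## III. The Active Perception Strategy

### A. The PCA Perception Layer

We first record a reason to look beyond PCA. Let $c$ be the centroid and $C=\sum_i(r_i-c)(r_i-c)^{\mathsf T}$. On a complete graph, agents that start from the same estimate keep a common heading $q=e^{J\theta}$. With $n=Jq$, the noise-free closed loop of [1] is

$$\dot r_i=g(z_i)q,\qquad \epsilon\dot\theta=\langle n,Cq\rangle, \tag{3}$$

where $\epsilon>0$ is the time constant of the Oja flow.

**Proposition 1.** *Let $z$ be any locally Lipschitz field, let $k_1\neq0$, and put $R=\langle q,Cq\rangle$. No solution of (3) is bounded on $[0,\infty)$ in either of the following cases:*

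1. *$k_2\ne0$;*
2. *$k_2=z^d=0$, the field is nonnegative with a single zero, and $R(0)>0$.*

*Proof.* The component $\langle q,\dot r_i\rangle=k_2$ is the same for all agents. Hence

$$\dot R=2\dot\theta\langle n,Cq\rangle=2\epsilon\dot\theta^2 .$$

By the invariance principle, the limit set of a bounded solution contains a bounded solution on which $\theta$ is constant and $R$ is a constant at least $R(0)$. In case 1, $\langle q,r_i\rangle$ changes linearly along it, which is impossible. In case 2, each agent moves monotonically on a line, so it converges to the zero of $z$. This forces $R=0$, a contradiction. ∎

This does not contradict the conditional results of [1], whose slow subsystem is driven by the exact eigenvectors.

### B. The Ratchet Perception Layer

The new rule rests on the following mechanism. Suppose agent $j$ adds $\epsilon^{-1/2}A\sin(\ell_{ij}/\epsilon)$ to its velocity. Noise spreads the phase $\ell_{ij}/\epsilon$ almost uniformly. The added term biases its distribution in proportion to $\epsilon^{1/2}\langle A,e_{ji}\rangle$.

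If agent $i$ adds $\epsilon^{-1/2}B\cos(\ell_{ij}/\epsilon)$, it acquires a mean velocity proportional to $\langle A,e_{ji}\rangle B$. Since $A$ contains the factor $g(z_j)$, agent $i$ responds to a measurement that it never received.

Nesting this construction finitely many times gives a smooth bounded vector $W(v_i)$. To turn it into a unit heading, choose $K>\sup|W|$ and set

$$\mu=\sum_{j\in\mathcal N_i}(r_j-r_i),\qquad \omega=\frac{W\bar\mu}{K|\mu|},\qquad
Q=\frac{\mu}{|\mu|}\,\frac{\omega+e^{J|\mu|/\epsilon_0}}{1+\bar\omega e^{J|\mu|/\epsilon_0}}. \tag{4}$$

Since $|\omega|<1$, this is a perception rule for every $\epsilon_0>0$.

## IV. The Information Dynamics

Fix a horizon $T$ and write $\|\rho\|_T=\mathbb E\sup_{t\le T}|\rho(t)|$. All constants in this section are independent of the graph, the field and the initial configuration. The four lemmas are proved in Section VIII.

**Lemma 1.** *Let $dr=b\,dt+\sigma\,d\xi$, where $b$ is adapted and $|b_i|\le\bar b$ for all $i$.*

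*(a) For every bounded Lipschitz law $Y$ of finite range,*

$$\max_i\|r_i-r_i^Y\|_T\le C_Y\max_i\Big\|\int_0^\cdot\big(b_i-w(r_i)-Y_i(r)\big)\,ds\Big\|_T .$$

*(b) For every set $S$ of at most $N$ agents, every Borel set $E$ and every $t\le T$,*

$$\mathbb P(r_S(t)\in E)\le e^{N\bar b^2T/(2\sigma^2)}\,\mathbb P\big(r_S(0)+\sigma\xi_S(t)\in E\big)^{1/2}.$$

*(c) Let $H$ and a real phase $\psi$ depend on at most $N$ positions. Suppose $H$ is bounded in $C^2$. Suppose that, near the support of $H$, the derivatives of $\psi$ of orders one to three are bounded and $|\nabla\psi|$ is bounded away from zero. Then, for $\epsilon\le1$ and with the error measured in $\|\cdot\|_T$,*

$$\int_0^tHe^{J\psi/\epsilon}\,ds=\frac{2J\epsilon}{\sigma^2}\int_0^t\frac{b\cdot\nabla\psi}{|\nabla\psi|^2}He^{J\psi/\epsilon}\,ds+O(\epsilon+\epsilon^2\bar b). \tag{5}$$

*In particular, the left side is $O(\epsilon(1+\bar b))$.*

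Let $\mathcal F$ be the space of laws of finite range that are smooth and bounded, with all derivatives bounded. Let $\mathcal S$ be the corresponding space of real, rotation-invariant functions of an agent's data. Let $\mathcal A\subset\mathcal F$ be the linear space of laws $g(z_i)W(v_i)$ with $W\in\mathcal F$. For bounded laws $X$ and $Y$, define

$$d(X,Y)=\sup\|r_i^X-r_i^Y\|_T,$$

where the supremum is over all graphs, fields, initial configurations and agents.

Call $X\in\mathcal F$ *realizable*, and write $X\in\mathcal R$, if

$$\inf_{Y\in\mathcal A}d(f+\lambda X,f+Y)=0\qquad\text{for all }f\in\mathcal F,\ \lambda\in\mathbb R. \tag{6}$$

Because the background $f$ is arbitrary, two realizable summands can be replaced one after the other. Thus $\mathcal R$ is a real linear space containing $\mathcal A$. By Lemma 1(a), it is closed under uniform limits within $\mathcal F$.

Agents have no labels, so we name neighbors by distance. A view is *generic* if its vectors have distinct nonzero lengths and no two are parallel. For a generic view, let $\pi_m(i)$ be the $m$-th nearest neighbor and put $e_i^m=e_{i\pi_m(i)}$. Terms that refer to a nonexistent neighbor are zero.

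A *local function* is a smooth, real, rotation-invariant function on generic views. A *cutoff* is a local function with compact support, extended by zero. A law is *localized* if it vanishes unless $v_i$ lies in some fixed compact set of generic views. Define

$$\mathcal M=\{X\in\mathcal F\text{ localized}:\ \chi X\in\mathcal R\text{ for every local function }\chi\}.$$

Every localized member of $\mathcal A$ lies in $\mathcal M$. The next lemma gives the two operations that noise makes available.

**Lemma 2.** *Let $A,B\in\mathcal M$.*

*(a) If $A$ and $B$ vanish at leaves, then $(A\wedge B)\,Je^m\in\mathcal M$ for every $m$.*

*(b) Fix $m$ and $m'$. Put $A_{ij}=A_i\mathbf 1[j=\pi_{m'}(i)]$ and $B_{ij}=B_i\mathbf 1[j=\pi_m(i)]$. Define the closing speed $A^{ij}=\langle A_{ij},e_{ij}\rangle+\langle A_{ji},e_{ji}\rangle$, and define $B^{ij}$ likewise. Then the law*

$$X_i=\sum_{j\in\mathcal N_i}\big(A^{ij}B_{ij}-B^{ij}A_{ij}\big) \tag{7}$$

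*is realizable.*

Let $\mathcal W\subset\mathcal F$ consist of the localized laws that depend only on the view and vanish at leaves. The quantities that interior agents effectively *know* are

$$\mathcal K=\{a\in\mathcal S:\ aW\in\mathcal R\text{ for all }W\in\mathcal W\}.$$

To describe them, fix $n\ge0$, ranks $m_l,m_l'$ for $1\le l\le n$, and $\zeta\in\mathbb C$. Fix also cutoffs $\chi^0,\dots,\chi^n$, all but the last vanishing at leaves. Starting from $i_0=i$, put $i_l=\pi_{m_l}(i_{l-1})$. The associated *probe* of length $n$ is

$$p_i=\operatorname{Re}\big(\zeta g(z_{i_n})\big)\prod_{l=0}^n\chi^l(v_{i_l})\prod_{l=1}^n\mathbf 1\big[i_{l-1}=\pi_{m_l'}(i_l)\big]. \tag{8}$$

Ranks are locally constant on the supports of the cutoffs, so $p\in\mathcal S$.

**Lemma 3.** *$\mathcal K$ is an algebra that contains the constants and all probes.*

Call $h$-hop data *generic* if all their positions are distinct and all views within $h$ hops are generic. We take positions relative to the root. Let $i^*=i$ if $i$ is interior, and let $i^*$ be the neighbor of $i$ otherwise. For a bounded law $F$, put

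$$C_0=2(\|F\|_\infty+1)\frac{\max_I|g|}{\min_I|g|}. \tag{9}$$

**Lemma 4.** *Let $F$ be a bounded continuous $h$-hop law with $h\ge1$. Let $\Omega$ be a compact set of generic $h$-hop data with interior root, and let $\delta>0$. There is $X\in\mathcal R$ such that $|X_i|\le C_0$ everywhere, and $|X_i-F_i|\le\delta$ whenever the data of $i^*$ lie in $\Omega$.*

## V. Convergence Analysis

### A. Emulation of Communicating Laws

**Theorem 1.** *Let Assumptions 1–4 hold and let $\sigma>0$. Let $F$ be a bounded Lipschitz $h$-hop law, and let $T,D,\eta>0$. There are a gain $K$ and a perception rule $Q$ such that the solution of (1)–(2) satisfies*

$$\mathbb E\sup_{t\le T}|r_i(t)-r_i^F(t)|\le\eta\qquad\text{for every agent }i. \tag{10}$$

*The same $K$ and $Q$ work for every admissible graph, of any size, for every admissible field, and for every initial configuration whose edges have length at most $D$. If $|Q|\le1$ is allowed in place of unit length, $Q$ can be chosen smooth everywhere.*

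*Proof.* We may assume $h\ge1$.

*Step 1: a realizable approximation.* Take $X$ from Lemma 4. Then

$$|X_i-F_i|\le\delta+2C_0\,\mathbf 1[\text{the data of }i^*\text{ are not in }\Omega].$$

These data involve a number of agents bounded in terms of $\Delta$ and $h$, all starting within $(h+1)D$ of the root. Under pure noise, their relative positions at a time $t>0$ are Gaussian, with bounded mean and fixed nondegenerate covariance. Nongeneric data form a closed null set. Hence the probability of missing $\Omega$ tends to zero, uniformly, as $\Omega$ exhausts the generic data.

Lemma 1(b) transfers this conclusion to $r^X$, because the drift bound $C_0+\|w\|_\infty$ does not depend on $\Omega$. Now apply dominated convergence in $t$ and Lemma 1(a) with $Y=F$. For small $\delta$ and large $\Omega$, we obtain $\|r_i^X-r_i^F\|_T\le\eta/3$.

*Step 2: a silent approximation.* By (6), there is $Y=gW\in\mathcal A$ with $d(X,Y)\le\eta/3$. Choose $K>\sup|W|$. Taking $Q=W/K$ proves the last assertion of the theorem.

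*Step 3: unit headings.* For $Q$ as in (4),

$$g\,(KQ-W)=Kg\,\frac{\mu}{|\mu|}(1-|\omega|^2)\sum_{l\ge1}(-\bar\omega)^{l-1}e^{Jl|\mu|/\epsilon_0}.$$

The series converges uniformly and geometrically. The closed-loop drift has a bound independent of $\epsilon_0$. By Lemma 1(b), the expected time spent in $\{|\mu|\le2\rho\}$ tends to zero with $\rho$, uniformly in $\epsilon_0$ and in the initial configuration.

We may therefore truncate the series and multiply it by a smooth function of $|\mu|$ that vanishes on $[0,\rho]$ and equals one beyond $2\rho$. Each remaining term satisfies the hypotheses of Lemma 1(c) with $\psi=l|\mu|$, so its time integral is $O(\epsilon_0)$. Lemma 1(a) then gives $d(KgQ,Y)\le\eta/3$ for small $\epsilon_0$. ∎

Steps 2 and 3 place no restriction on the initial configuration. For later use, we record that

$$d(KgQ,X)\le\eta\quad\text{for some }X\in\mathcal F\text{ with }|X_i|\le C_0. \tag{11}$$

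**Remark 1.** Symmetric, collinear and coincident initial configurations are all allowed. The rule depends on $F$, $g$, $\sigma$, $T$, $D$, $\eta$, $w$ and the bounds in the assumptions. The noise may be a dither that the agents generate themselves.

### B. Long-Time Behavior

Suppose that $w$ models the soft wall of an arena:

$$\langle w(x),x\rangle\le-(C_0+1)|x|\qquad\text{for all large }|x|. \tag{12}$$

**Theorem 2.** *In the setting of Theorem 1, assume (12) and fix $M$, $T_0$ and $\eta$. There are $K$ and $Q$ with the following properties for every admissible field and graph on $M$ agents.*

1. *The silent swarm (1)–(2) and the reference swarm $r^F$ each converge in total variation to a unique stationary law, from every initial configuration.*
2. *For the stationary processes, $|\mathbb E\Phi(r)-\mathbb E\Phi(r^F)|\le\eta$ for every functional $\Phi$ of paths on $[0,T_0]$ that takes values in $[0,1]$ and is $1$-Lipschitz for the norm $\max_i\sup_t|r_i(t)|$.*

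*Proof.* Assume $\eta\le1$. We use three standard facts.

- A diffusion with bounded drift and noise $\sigma\,d\xi$ has a Gaussian lower bound on its transition density. The constants depend only on the dimension, $\sigma$, the time and the drift bound [18].
- Given this bound, an inequality $PV\le\gamma V+C$ for the transition kernel $P$, with $\gamma<1$ and $V\geq 0$ proper, implies geometric ergodicity. The constants depend only on these data [19].
- Given the same bound, suppose $U\geq 0$ satisfies $PU\le U-1$ outside a compact set on which $PU$ is bounded. Then there is a unique stationary law, and it attracts every initial state in total variation [20].

Let $V(x)=\exp(\kappa\sqrt{1+|x|^2})$ with $\kappa=1/(2\sigma^2)$. For any control bounded by $C_0$, (12) and Itô's formula give

$$\mathbb EV(r_i(t))\le e^{-\kappa t/2}V(r_i(0))+C. \tag{13}$$

So the reference swarm is geometrically ergodic, uniformly in the field and the graph.

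For the silent swarm, apply Jensen's inequality to (13) for the law $X$ in (11), and then use (11). This gives

$$\mathbb E\sum_i|r_i(T)|\le\sum_i|r_i(0)|-\sum_i\min\{|r_i(0)|,T/2\}+C_1. \tag{14}$$

Here $C_1\ge1$ depends on $M$, $\sigma$, $w$ and $C_0$. It does not depend on $T$, $D$ or the rule, as long as the accuracy in (11) is at most one.

Put $R=3C_1/\eta$. Choose $T\ge\max\{2R,T_0\}$ so large that the reference swarm, started anywhere in $\{\max_i|r_i|\le R\}$, is within $\eta/3$ of stationarity at time $T-T_0$. Apply Theorem 1 with this $T$, with $D=2R$, and with accuracy $\eta/(3M)$.

By (14) and the third fact, the silent swarm sampled at multiples of $T$ has a unique attracting stationary law $\pi$. By uniqueness, $\pi$ is also stationary in continuous time, and assertion 1 follows. Averaging (14) over many steps gives

$$\pi\big(\max_i|r_i|>R\big)\le C_1/R=\eta/3.$$

Start both swarms from one sample of $\pi$ and compare them on $[T-T_0,T]$. The exceptional initial states, the error (10), and the distance of the reference swarm from stationarity each contribute at most $\eta/3$. ∎

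### C. Emulation of Programs with Memory

A *mission* is a finite binary decision tree. Each edge carries a continuous motion $\gamma(t)\in\mathbb C^M$ on a time interval of positive length. There is one initial edge, starting at time $0$. Consecutive motions join continuously, and all final edges end at time $T$.

Each branching node $\nu$ has a time $t_\nu$, an agent $i_\nu$, a threshold $\theta_\nu$, and two outgoing edges marked *high* and *low*. A path through the tree is *$\eta$-correct* for $z$ if it takes

- the high edge only when $z(\gamma_{i_\nu}(t_\nu))\ge\theta_\nu-\eta$;
- the low edge only when $z(\gamma_{i_\nu}(t_\nu))\le\theta_\nu+\eta$.

A central computer that takes finitely many quantized measurements, remembers them all, and plans accordingly can be described in this way.

**Theorem 3.** *Let Assumptions 1–4 hold and let $w=0$. Fix a graph, a mission and $\eta>0$. There is an initial configuration within $\eta$ of $\gamma(0)$ with the following property. For every sufficiently small $\sigma>0$, there are $K$ and $Q$ such that, in every admissible field, with probability at least $1-\eta$ all agents stay within $\eta$ of an $\eta$-correct path throughout $[0,T]$.*

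*Proof.* By Theorem 1 and Markov's inequality, it suffices to achieve this with a bounded Lipschitz centralized law $F$, which may depend on $\sigma$.

*Step 1: embedding the tree.* Let $\Gamma$ be the group generated by rigid motions and graph automorphisms. If a configuration has a nontrivial stabilizer, then after centering it is zero or an eigenvector of a nontrivial permutation. Since $M\ge3$, such configurations lie in finitely many proper complex subspaces. On the complement, $\Gamma$ acts freely and properly. The quotient $\Sigma$ is a manifold of dimension $2M-3\ge3$.

After a uniformly small change of the motions, we may assume the following.

- The motions are smooth and avoid these subspaces.
- The tree projects injectively into $\Sigma$, with nonzero velocity.
- Near each node, the motions lie in a local section over $\Sigma$. In coordinates $(x,y,y')$, with time measured from the node, the incoming motion is $(t,0,0)$ and the high and low motions are $(t,t,0)$ and $(t,-t,0)$.

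To arrange this, first separate the nodes and impose the last condition near each. Then put the remaining arcs in general position. Generic arcs avoid sets of codimension two, and in dimension at least three they do not meet. The change alters the tested field values by an arbitrarily small amount.

*Step 2: the law.* Away from the nodes, extend the velocities of the motions to a smooth $\Gamma$-equivariant vector field. In a small box around node $\nu$, use the equivariant lift through the section of

$$\dot x=1,\qquad \dot y=H(x/\sigma)\tanh(Y/\sigma^2),\qquad \dot y'=0,\qquad Y=y+\beta(z_{i_\nu}-\theta_\nu).$$

Here $H$ is a smooth step, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$, and $\beta>0$ is small and fixed. Where the outgoing motions leave the box, $Y$ is bounded away from zero and has the sign of $y$. Join the fields by a fixed partition of unity near the entry and the exits, and cut off away from the tree. The resulting law is smooth for each $\sigma$, and its bound is independent of $\sigma$ and $\beta$.

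*Step 3: small noise.* All errors below tend to zero in probability as $\sigma\to0$, uniformly in the field. Between boxes, Gronwall's inequality shows that the swarm follows the current edge.

Inside a box, noise forces a prompt decision, as in [21]. Put $U=\sigma^2\log\cosh(Y/\sigma^2)$, so that $|U-|Y||\le\sigma^2$. Once $x\ge\sigma$, the Itô drift of $U$ is

$$\tanh^2(Y/\sigma^2)+\tfrac12|\nabla Y|^2\operatorname{sech}^2(Y/\sigma^2)+O(\beta+\sigma^2).$$

For small $\beta$, $|\nabla Y|$ is bounded below, so this drift is at least some $c_0>0$. The martingale part is $o(1)$. Thus $|Y|\ge c_0t-o(1)$ at time $t$ after the node. After a time $o(1)$, the sign of $Y$ is therefore constant and the hyperbolic tangent equals $\pm1+o(1)$. The swarm follows one outgoing edge with error $o(1)$.

On arrival at the node, $y=o(1)$. If $|z_{i_\nu}-\theta_\nu|\ge\eta/2$ at that time, then $|Y|\ge\beta\eta/2-o(1)$, and the drift of $Y$ points away from zero. So the correct edge is chosen. Induction over the finite tree completes the proof. ∎

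### D. An Obstruction without Noise

The smooth form of Theorem 1 is false at $\sigma=0$, even for a much larger class of laws. The proof is a degree argument, in the tradition of Brockett's obstruction to stabilization [16].

**Theorem 4.** *Let $\sigma=0$ and $w=0$. Let Assumptions 1 and 3 hold, and suppose some agent has degree $m\le M/2$. There are a bounded Lipschitz centralized law $F$ and $D,\eta>0$ with the following property. No locally Lipschitz laws*

$$u_i=U_i\big(z_i,(r_j-r_i)_{j\in\mathcal N_i}\big)$$

*that commute with rotations satisfy (10) with $T=1$ for all admissible fields and all initial configurations with edges at most $D$. This holds even if the $U_i$ differ and use labels.*

*Proof.* Call that agent 1, and let agent 2 be a neighbor. Choose a configuration with distinct pairwise distances. Take these distances so large that admissible fields can have arbitrary constant values in $I$ on the disks of radius 2 around the agents.

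In the frame with origin $r_1$ and axis $e=e_{12}$, nearby shapes have coordinates $s=(s',s'')\in\mathbb R^{2M-3}$, centered at the chosen shape. Here $s'\in\mathbb R^{2m-1}$ describes the neighbors of agent 1. Let $y\in I^{2m-1}$ list the measurements of $2m-1\le M-1$ agents other than agent 1, and fix the remaining measurements.

Choose distinct interior points $y^\pm$ and a small $\rho>0$. For $|s|\le5\rho$ and $|y-y^\pm|\le\rho$, define $F$ by

$$\dot s=(y-y^\pm,\ s''),\qquad \dot e=0,\qquad \dot r_1=\pm e.$$

Extend $F$ by symmetry and a cutoff.

Suppose that laws $U_i$ achieve an accuracy $\eta\ll\rho$. Fix a sign and start from $s'=0$. Let $p=(y-y^\pm,s''(0))$ range over the ball $|p|\le\rho$ in $\mathbb R^{2M-3}$. The measurements stay constant, so the shape obeys an autonomous equation $\dot s=b(s,y)$.

The reference displacement of the shape is $(tp',(\exp t-1)p'')$, where $p=(p',p'')$. Hence, on the sphere $|p|=\rho$,

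$$(s(t)-s(0))\cdot p>0\qquad\text{for }\tfrac12\le t\le1.$$

An equilibrium, or a periodic orbit of period at most one, would return to $s(0)$ at some time in $[\frac12,1]$. So $(s(t)-s(0))/t$, for $0\le t\le1$, is a homotopy without zeros on the sphere. It joins $b$ to a map of degree one. Therefore $b$ vanishes at some point $p^\pm$ of the ball.

Along the two solutions so obtained, the shape is constant. Agent 1 has the same measurement in both, and the same view in its own frame. Thus $\dot r_1=\zeta e$ with the same $\zeta\in\mathbb C$ for both signs. Since $e(t)=e(0)+O(\eta)$, comparison at time one gives $\zeta(1+O(\eta))=\pm1+O(\eta)$ for both signs. This is impossible for small $\eta$. ∎

## VI. Source Seeking and Level Curve Tracking

Throughout this section, Assumptions 1–4 hold and $w=0$.

**Corollary 1.** *Let $V(z,p)$ be bounded and Lipschitz and commute with rotations of $p$. Fix $M\ge3$ and $\kappa,T,\eta>0$. For sufficiently small $a>0$, and then sufficiently small $\sigma>0$, there are $K$ and $Q$ with the following property on every connected graph with $M$ vertices. If initially $\operatorname{tr}C\le a^2$ and $\lambda_{\min}(C)\ge\kappa a^2$, then with probability at least $1-\eta$ all agents stay within $\eta$ of the solution of*

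$$\dot x=V(z(x),\nabla z(x)),\qquad x(0)=c(0),\qquad 0\le t\le T.$$

*Proof.* Let $\bar z$ be the mean measurement and put $\hat p=C^{-1}\sum_jz_j(r_j-c)$. Give every agent the velocity $V(\bar z,\hat p)$, cut off outside a neighborhood of the stated shapes. Under this law the shape changes only through the noise. Taylor's formula gives $|\bar z-z(c)|+|\hat p-\nabla z(c)|=O(a)$. Apply Gronwall's inequality and then Theorem 1. ∎

After truncation for $|p|>2L$, the choice $V=-p$ gives gradient descent. The choice $V=-(z-z^*)p+Jp$ gives tracking of any regular level $z^*$, which need not equal the value $z^d$ built into the control layer.

**Corollary 2.** *Fix a graph, a closed disk and $\eta>0$. There are an initial configuration, a noise level $\sigma>0$, a gain and a perception rule such that, in every admissible field, with probability at least $1-\eta$ every agent satisfies*

$$z(r_i(1))\le\min_{\mathrm{disk}}z+\eta.$$

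*Proof.* Apply Theorem 3 to the following mission. A tight cluster visits each point of a fine grid in the disk, brackets the value there by bisection, and finally moves to the best point. ∎

No assumption on local minima is needed.

## VII. Conclusion

With motion noise and enough gain, the control layer of [1] can reproduce every bounded Lipschitz communicating law that respects the symmetries of the swarm. Only the map from relative positions to headings has to change. Without noise, Lipschitz memoryless laws cannot do this on any graph with a vertex of degree at most $M/2$.

The main open question is the least gain and sensing resolution needed for a given accuracy. Unknown noise levels and changing graphs also remain to be treated.

## VIII. Proofs of the Information Dynamics

*Proof of Lemma 1.* (a) The noise cancels in $r_i-r_i^Y$. Each $Y_i$ is Lipschitz in a bounded number of positions, because $z$ is Lipschitz. Apply Gronwall's inequality to $\max_i\mathbb E\sup_{s\le t}|r_i(s)-r_i^Y(s)|$.

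(b) By Girsanov's theorem, remove the drifts of the agents in $S$ only. Under the new measure, $r_S$ is pure noise. The density of the original measure has second moment at most $e^{N\bar b^2T/\sigma^2}$. Apply the Cauchy–Schwarz inequality.

(c) Put $\Theta=2\epsilon^2He^{J\psi/\epsilon}/(\sigma^2|\nabla\psi|^2)$. Then $\Theta=O(\epsilon^2)$, and

$$\nabla\Theta=\frac{2J\epsilon He^{J\psi/\epsilon}}{\sigma^2|\nabla\psi|^2}\nabla\psi+O(\epsilon^2),\qquad
\frac{\sigma^2}{2}\operatorname{tr}\nabla^2\Theta=-He^{J\psi/\epsilon}+O(\epsilon).$$

Apply Itô's formula to $\Theta(r(t))$. The martingale term is $O(\epsilon)$ by Doob's inequality, and (5) follows. ∎

*Proof of Lemma 2.* Both parts use phases $\varphi_\alpha$ and vector fields $A_\alpha,B_\alpha$ on the configuration space.

In (a), $\alpha=i$ runs over the interior agents. We take $\varphi_i=\sum_mc_m\ell_{i\pi_m(i)}$ with constants $c_m>0$. The fields $A_\alpha$ and $B_\alpha$ move only agent $i$, with velocities $A_i$ and $B_i$.

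In (b), $\alpha=\{i,j\}$ runs over the edges and $\varphi_\alpha=\ell_{ij}$. The field $A_\alpha$ moves the two endpoints with velocities $A_{ij}$ and $A_{ji}$, and likewise for $B_\alpha$.

Write $\mathsf s_\alpha=\sin(\varphi_\alpha/\epsilon)$ and $\mathsf c_\alpha=\cos(\varphi_\alpha/\epsilon)$. Define

$$Y^\epsilon=\epsilon^{-1/2}\sum_\alpha(A_\alpha\mathsf s_\alpha+B_\alpha\mathsf c_\alpha),\qquad
Z=\sum_\alpha\frac{(B_\alpha\cdot\nabla\varphi_\alpha)A_\alpha-(A_\alpha\cdot\nabla\varphi_\alpha)B_\alpha}{\sigma^2|\nabla\varphi_\alpha|^2}.$$

In both cases $Y^\epsilon$ is a sum of $A$ and $B$ multiplied by local functions, so $Y^\epsilon\in\mathcal R$. We claim that

$$d(f+Y^\epsilon,f+Z)=O(\epsilon^{1/2})\qquad\text{for each }f\in\mathcal F. \tag{15}$$

*Nonresonance.* Each $|\nabla\varphi_\alpha|$ is bounded below. Suppose that $\beta\ne\alpha$ and that $A_\beta$ or $B_\beta$ moves an agent on which $\varphi_\alpha$ depends. We check that $|\nabla(\varphi_\alpha\pm\varphi_\beta)|$ is bounded below on the common support.

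In (b), the edge $\alpha$ has an endpoint outside $\beta$. The gradient with respect to that endpoint is a unit vector.

In (a), $\alpha=i$ and $\beta=j$ are neighbors, and $i$ has another neighbor $k$. The gradient with respect to $r_k$ is $c\,e_{ik}\pm c'e_{jk}$, where $c>0$ and $c'\ge0$. The view of $i$ lies in a compact generic set, so $|e_{ik}\wedge e_{jk}|$ is bounded below. This gives the required bound.

*Averaging.* Run the system with drift $b=f+w+Y^\epsilon$, so that $\bar b=O(\epsilon^{-1/2})$. Apply (5) to the real components of $A_\alpha$ and $B_\alpha$, and take real and imaginary parts. For each agent's component, this gives

$$\int_0^tY^\epsilon\,ds=\sum_{\alpha,\beta}\int_0^t\frac{2\,(A_\beta\mathsf s_\beta+B_\beta\mathsf c_\beta)\cdot\nabla\varphi_\alpha}{\sigma^2|\nabla\varphi_\alpha|^2}\,(A_\alpha\mathsf c_\alpha-B_\alpha\mathsf s_\alpha)\,ds+O(\epsilon^{1/2}).$$

The number of pairs that contribute to a given agent is bounded in terms of $\Delta$. By the product formulas for sine and cosine, the total integrand equals $Z$ plus oscillating terms. Their phases are $2\varphi_\alpha$, or $\varphi_\alpha\pm\varphi_\beta$ with $\beta\neq\alpha$, and their amplitudes are bounded in $C^2$. By nonresonance and Lemma 1(c), each integrates to $O(\epsilon^{1/2})$. Lemma 1(a), with $Y=f+Z$, proves (15).

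Replacing $A$ by $\lambda A$ in (15) and using $Y^\epsilon\in\mathcal R$ shows that $Z\in\mathcal R$.

*Identification.* In (b), $|\nabla\varphi_\alpha|^2=2$ and $A_\alpha\cdot\nabla\varphi_\alpha=-A^{ij}$. So $2\sigma^2Z$ is the law (7).

In (a), use $\nabla_{r_i}\varphi_i=-\sum_mc_me_i^m$ and the planar identity $\langle B,p\rangle A-\langle A,p\rangle B=-(A\wedge B)Jp$. They give

$$Z_i=\frac{A_i\wedge B_i}{\sigma^2|\nabla\varphi_i|^2}\sum_mc_mJe_i^m.$$

The denominator is a local function, and $A$ may be multiplied by any local function. Hence $(A\wedge B)\sum_mc_mJe^m\in\mathcal M$. Subtracting two choices of the constants that differ in one entry proves (a). ∎

*Proof of Lemma 3.* At an interior agent with a generic view, $Je^1$ and $Je^2$ span the plane. Membership in $\mathcal K$ does not depend on the values at leaves. Lemma 2(a) therefore gives

$$A\wedge B\in\mathcal K\qquad\text{for all }A,B\in\mathcal M. \tag{16}$$

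If $a\in\mathcal K$ and $W\in\mathcal W$, then $aW\in\mathcal M$. So, for $a,b\in\mathcal K$,

$$ab|W|^2=(aW)\wedge(bJW)\in\mathcal K.$$

We can choose $|W|=1$ on any given compact set of generic interior views. Hence $ab\in\mathcal K$, and $\mathcal K$ is an algebra.

In the same way, $(gW)\wedge(gJW)=|g|^2|W|^2$ shows that $|g|^2\in\mathcal K$. Since $|g|^2$ is bounded away from zero, the constant $1$ is a uniform limit of polynomials in $|g|^2$ without constant term. Thus $1\in\mathcal K$ and $\mathcal W\subset\mathcal M$. By (16),

$$\langle A,W\rangle=A\wedge JW\in\mathcal K\qquad\text{for }A\in\mathcal M,\ W\in\mathcal W. \tag{17}$$

Taking $A=\chi\zeta ge^1$, with $\chi$ a cutoff, gives the probes of length zero.

Next apply Lemma 2(b) with $B=\chi Je^m$, where $\chi$ is a cutoff vanishing at leaves. This motion is perpendicular to the edge, so $B^{ij}=0$. The law (7) becomes $X_i=\chi_iA^{ij}Je_i^m$, with $j=\pi_m(i)$. Since $\chi$ is arbitrary, $X\in\mathcal M$.

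By (17), both $\chi_iA^{ij}$ and $\chi_i\langle A_{ij},e_{ij}\rangle$ belong to $\mathcal K$. So does their difference,

$$\chi_i\,\mathbf 1[i=\pi_{m'}(j)]\,\langle A_j,e_j^{m'}\rangle,\qquad j=\pi_m(i). \tag{18}$$

Taking $A=\chi'\zeta ge^{m'}$ in (18), with any cutoff $\chi'$, gives the probes of length one. If $p\in\mathcal K$ is a probe of length $n\ge1$, then $pe^{m'}\in\mathcal M$. Taking $A=pe^{m'}$ gives the probes of length $n+1$. ∎

*Proof of Lemma 4.* We first show that probes of length at most $h$ determine generic $h$-hop data with interior root, up to relabeling and rigid motion.

Since $g\ne0$, the probes reveal which sequences of ranks describe walks through interior agents. For each such walk, they reveal the views along it up to rotation. Since $g$ is injective, they also reveal the measurement at its end. Every agent within $h$ hops is the end of such a walk, namely a shortest path.

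Fix the position and orientation of the root's view. At each step of a walk, the return rank $m_l'$ identifies a known vector in the next view, and so fixes that view's orientation. This determines the positions of all agents within $h$ hops and of their neighbors. The positions are distinct, so they identify the vertices and hence the edges.

By the Stone–Weierstrass theorem and Lemma 3, every continuous invariant function $a^*$ on $\Omega$ is a uniform limit on $\Omega$ of elements of $\mathcal K$. Each approximant is globally bounded. Compose it with a polynomial that approximates, on its range, truncation at $\pm\sup_\Omega|a^*|$. For any $\delta'>0$, this yields $a\in\mathcal K$ with

$$|a-a^*|\le\delta'\ \text{ on }\Omega,\qquad |a|\le\sup_\Omega|a^*|+\delta'\ \text{ everywhere}. \tag{19}$$

*Interior agents.* Let $\chi$ be a cutoff with values in $[0,1]$ that vanishes at leaves and equals one on the root views of $\Omega$. Apply (19) to the real and imaginary parts of $F_i/e_i^1$, obtaining $a$ and $a'$. The law $\chi(a+Ja')e^1$ is realizable and vanishes at leaves. For small $\delta'$, it has the required accuracy and bound at interior agents.

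*Leaves.* Let $\chi'$ be a cutoff with values in $[0,1]$ that is supported on leaves and equals one on the leaf views occurring in $\Omega$. For $a\in\mathcal K$, apply Lemma 2(b) with $m'=1$, $A=\chi'\zeta ge^1$ and $B=-a\chi e^m$.

At an interior agent, the law (7) is $a$ times a probe times $e^m$. This part is realizable by Lemma 3, so we may subtract it. The remaining realizable law moves only the leaves $j=\pi_m(i)$, with velocity

$$\chi_i\chi'_j\,a_i\,\zeta\,g(z_j)\,e_{ji}.$$

Since $h\ge1$, the data of $i$ contain those of the leaf $j$. Apply (19) to the real and imaginary parts of $F_j/(g(z_j)e_{ji})$, regarded as a function of the data of $i$ and set to zero when $\pi_m(i)$ is not a leaf. Use $\zeta=1$ and $\zeta=J$ respectively, and sum over $m$.

Only one value of $m$ contributes to each leaf. For small $\delta'$, the resulting law therefore has the required accuracy and is bounded by (9). Adding it to the law for interior agents gives $X$. ∎
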